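# Single-loop variance reduction in Bregman setups for strong solutions of finite-sum variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities whose operator is an average of $M$ components. In Bregman setups, the known complexity $\mathcal O(M+\sqrt M/\varepsilon)$ concerns the weak (Minty) gap, and conversion to the strong (Stampacchia) gap gives only $\mathcal O(M+\sqrt M/\varepsilon^2)$. We propose a single-loop method that reaches a strong gap of $\varepsilon$ with $\mathcal O(M+\sqrt M/\varepsilon)$ component evaluations. The result holds in every Bregman setup, under the same assumptions and without logarithmic factors. The method needs neither the target accuracy nor a distance bound, and its rate also holds almost surely. For monotone inclusions, it attains the same complexity for the residual. This answers a question of Zhou on single-loop methods and extends his Euclidean bound to other norms. A Euclidean variant with an acceptance test also dispenses with the Lipschitz constant.

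## 1 Introduction

Let $\mathcal X$ be a finite-dimensional space with a pairing $\langle\cdot,\cdot\rangle$, a norm $\|\cdot\|$ and the dual norm $\|\cdot\|_*$. We consider the finite-sum variational inequality (FSVI): find $x^*\in\operatorname{dom}g$ such that
$$\langle F(x^*),u-x^*\rangle+g(u)-g(x^*)\ge0\quad\forall u\in K,\qquad F=\frac1M\sum_{i=1}^MF_i. \tag{1.1}$$
Here $K$ is closed and convex, $g:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $F$ is monotone. Complexity means the number of component evaluations.

For a nonempty set $C\subset\operatorname{dom}g$, the weak and strong gaps are
$$\operatorname{Gap}_C(x)=\sup_{u\in C}\{\langle F(u),x-u\rangle+g(x)-g(u)\},$$
$$\operatorname{SGap}_C(x)=\sup_{u\in C}\{\langle F(x),x-u\rangle+g(x)-g(u)\}.$$
The strong gap measures the violation of (1.1) itself, and its evaluation needs only the single operator value $F(x)$. Monotonicity gives $\operatorname{Gap}_C\le\operatorname{SGap}_C$. In the other direction a square root is lost. For example, if $F(x)=x$ and $g=0$ on $C=K=[-1,1]$, the two gaps are $x^2/4$ and $|x|+x^2$.

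Following the work of Carmon et al. [6] on matrix games, Alacaoglu and Malitsky [1] obtained the complexity $\mathcal O(M+\sqrt M/\varepsilon)$ in Bregman setups. Han et al. [11] gave a matching Euclidean lower bound, and Pichugin et al. [17] treated batching. Single-loop Bregman methods were proposed by Alizadeh et al. [2] and by Wang and Zhang [21]. The main result of [21] (Theorem 3.3 and Corollary 3.1 there) states this complexity for the expected weak gap. The other upper bounds just listed do not control the strong gap at this rate either. Obtaining the same complexity for the strong gap is our first motivation.

Stronger criteria have been reached in Euclidean space, for inclusions $0\in F(x)+B(x)$ with $B$ maximally monotone. Cai et al. [4] obtained a residual of $\varepsilon$ with $\widetilde{\mathcal O}(M+\sqrt MLR/\varepsilon)$ evaluations, by computing resolvents with an inner solver. Here $L$ is the Lipschitz constant in mean and $R$ is the initial distance to a solution. Zhou [22] removed the logarithms with a multistage regularization schedule that depends on $L$, $R$ and $\varepsilon$. He left open whether a single-loop method has this rate, and whether the supplied bounds on $L$ and $R$ can be avoided. These questions are our second motivation. The accelerated single-loop methods in [4, 20] assume cocoercivity. Related results for expectation oracles are in [13, 14].

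**Table 1.** Methods for monotone finite-sum problems

| Ref | Bregman | Structure | Criterion | Complexity |
|---|---|---|---|---|
| [1, 17] | Yes | two loops | weak gap | $\mathcal O(M+\sqrt M/\varepsilon)$ |
| [2, 21] | Yes | one loop | weak gap | $\mathcal O(M+\sqrt M/\varepsilon)$ |
| [4] | No | inner solver | residual | $\widetilde{\mathcal O}(M+\sqrt M/\varepsilon)$ |
| [22] | No | stages using $R,\varepsilon$ | residual | $\mathcal O(M+\sqrt M/\varepsilon)$ |
| Theorem 3.1 | Yes | one loop | strong gap | $\mathcal O(M+\sqrt M/\varepsilon)$ |
| Theorem 3.2 | Yes, under (A4) | one loop | residual | $\mathcal O(M+\sqrt M/\varepsilon)$ |

By a single loop we mean the following. Each iteration takes one proximal step and four sampled evaluations. The full operator is evaluated only at refresh times, which may be periodic or determined by coin flips. No subproblem is solved to a prescribed accuracy, and the proximal sequence is never restarted. The time of the next refresh must be known in advance, and our guarantees concern the snapshots taken at refresh times.

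Several ingredients are known. Lemma 2.4 is the identity behind potential proofs for Halpern iteration [10], and a continuous-time relative appears in the analysis of best-response dynamics [12]. Recovering feedback from operator values at running averages was used for games with linear utilities in [5]. We also use reflection [15], attraction to a reference point [1, 6], and a recursive estimator of STORM type [9].

The new step is to average at two nested scales and to evaluate the full operator at a prediction of the next snapshot. With averaging at one scale, the natural bound on the sampling error involves the distance from the iterate to its long-run average, which the proximal inequality does not control. With two scales, Hardy's inequality bounds this error by the movement within one cycle.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 gives two examples, and Section 5 concludes.

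## 2 Preliminaries

Let $f:K\to\mathbb R$ be lower semicontinuous and $1$-strongly convex with respect to $\|\cdot\|$, and differentiable on a set $K^\circ\subset K$. Its Bregman distance satisfies
$$D(u,z)=f(u)-f(z)-\langle\nabla f(z),u-z\rangle\ge\tfrac12\|u-z\|^2,\qquad u\in K,\ z\in K^\circ. \tag{2.1}$$
As usual, the setup is assumed to be such that the minimizers in Lemma 2.1 lie in $K^\circ$. Fix $x_0\in K^\circ\cap\operatorname{dom}g$ and put $\Theta_C=\sup_{u\in C}D(u,x_0)$.

**Lemma 2.1** ([1, 8]). Let $\alpha,\lambda_1,\lambda_2>0$ and $p_1,p_2\in K^\circ$. Suppose that $z$ minimizes $\alpha g+\langle c,\cdot\rangle+\lambda_1D(\cdot,p_1)+\lambda_2D(\cdot,p_2)$ over $K$. Then, for all $u\in\operatorname{dom}g$,
$$\langle c,z-u\rangle+\alpha(g(z)-g(u))\le\sum_{i=1}^2\lambda_i\big(D(u,p_i)-D(z,p_i)\big)-(\lambda_1+\lambda_2)D(u,z).$$

**Lemma 2.2** (duality of strong convexity and smoothness, see [18]). The function $\psi(\theta)=\max_{u\in K}\{\langle\theta,u\rangle-D(u,x_0)\}$ is differentiable, $\psi(0)=0$, and
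$$\psi(\theta+\zeta)\le\psi(\theta)+\langle\zeta,\nabla\psi(\theta)\rangle+\tfrac12\|\zeta\|_*^2.$$

**Lemma 2.3** (classical).

(i) *Hardy's inequality.* If $c_1,\dots,c_m\ge0$, then $\sum_{j=1}^m\big(\frac1j\sum_{i\le j}c_i\big)^2\le4\sum_{j=1}^mc_j^2$.

(ii) *Ville's inequality.* If $(U_k)$ is a nonnegative supermartingale with $U_0$ deterministic, then $\mathbb P(\sup_kU_k>U_0/\delta)\le\delta$ for $\delta\in(0,1)$.

**Lemma 2.4.** Let $A\ge0$, $a>0$ and $x^+=(Ax+az)/(A+a)$. Suppose that $A=0$ or $\langle v^+-v,x^+-x\rangle\ge0$. Then, for all $u$,
$$\langle(A+a)v^+-Av,z-u\rangle\ge(A+a)\langle v^+,x^+-u\rangle-A\langle v,x-u\rangle.$$

*Proof.* We have $z-x^+=\frac Aa(x^+-x)$ and $z-x=\frac{A+a}a(x^+-x)$. Hence the left side minus the right side equals $\frac{A(A+a)}a\langle v^+-v,x^+-x\rangle$. ∎

**Definition 2.1** ([1]). The operator $F$ has an oracle that is *variable $L$-Lipschitz in mean* if, for all $x,y\in\operatorname{dom}g$, there is a distribution $Q_{x,y}$ under which $F_\xi$ is unbiased for $F$ and
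$$\mathbb E_{\xi\sim Q_{x,y}}\|F_\xi(x)-F_\xi(y)\|_*^2\le L^2\|x-y\|^2.$$

The index $\xi$ ranges over a finite set, so no integrability questions arise. An evaluation of $F_\xi$ costs one unit, and an evaluation of $F$ costs $M$ units.

## 3 Algorithm and convergence analysis

In the algorithm, $k$ counts the refreshes and $j$ counts the iterations since the last one.

**Algorithm 1**

**Parameters:** positive integers $m_0,m_1,\dots$ and step sizes $\alpha_0,\alpha_1,\ldots>0$.

**Initialization:** $z_0=y_0=w_0=x_0$, $r_0=0$, $A_0=0$, $k=j=0$.

**For** $s=1,2,\dots$ **do**

1. If $j=0$, set $A_{k+1}=A_k+\alpha_km_k$, $\tau_k=\alpha_km_k/A_{k+1}$, and
$$q_k=(1-\tau_k)x_k+\tau_kw_k,\qquad h_k=\frac{F(q_k)-(1-\tau_k)F(x_k)}{\tau_k}.$$
2. Increase $j$ by one and compute
$$z_s=\arg\min_{z\in K}\Big\{\alpha_kg(z)+\langle\alpha_kh_k+r_{s-1},z\rangle+\frac{m_k+j-1}{2m_k}D(z,z_{s-1})+\frac1{2m_k}D(z,w_k)\Big\}.$$
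3. Set $y_s=(1-\frac1j)y_{s-1}+\frac1j\big((1-\tau_k)x_k+\tau_kz_s\big)$.
4. Draw $\xi\sim Q_{y_s,q_k}$ and $\xi'\sim Q_{y_s,y_{s-1}}$, and set
$$r_s=\frac{\alpha_k}{\tau_k}\Big[F_\xi(y_s)-F_\xi(q_k)+(j-1)\big(F_{\xi'}(y_s)-F_{\xi'}(y_{s-1})\big)\Big].$$
5. If $j=m_k$, set $x_{k+1}=y_s$ and $w_{k+1}=z_s$, increase $k$ by one, and set $j=0$.

The output at any time is the latest snapshot $x_k$. The point $q_k$ is the value that $x_{k+1}$ would take if $z_s$ stayed at $w_k$. All evaluation points lie in $\operatorname{dom}g$.

We use the following assumptions, which are (A1)–(A3) of [21]. The components need not be monotone.

**Assumption (A1).** FSVI (1.1) has a solution $x^*$.

**Assumption (A2).** The operator $F$ is monotone on $\operatorname{dom}g$.

**Assumption (A3).** The operator $F$ has an oracle that is variable $L$-Lipschitz in mean.

Let $S_k=m_0+\dots+m_{k-1}$, and call $I_k=\{S_k+1,\dots,S_{k+1}\}$ the $k$-th cycle. For $s=S_k+j\in I_k$, define
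$$\bar z_s=\frac1j\sum_{i=1}^jz_{S_k+i},\qquad N_k=\frac1{8m_k}\sum_{s\in I_k}\|z_s-w_k\|^2.$$
Lines 3 and 5 give
$$y_s=(1-\tau_k)x_k+\tau_k\bar z_s,\qquad A_{k+1}x_{k+1}=A_kx_k+\alpha_k\sum_{s\in I_k}z_s. \tag{3.1}$$
We write $\mathbb E_s$ for the expectation conditional on all samples drawn before iteration $s$. These samples determine $z_s$ and $y_s$.

We first bound the sampled terms.

**Lemma 3.1.** Under (A3), $\sum_{s\in I_k}\mathbb E_s\|r_s\|_*^2\le200\,\alpha_k^2L^2m_kN_k$.

*Proof.* By (3.1),
$$y_s-q_k=\tau_k(\bar z_s-w_k),\qquad(j-1)(y_s-y_{s-1})=\tau_k(z_s-\bar z_s),$$
where both sides of the second equality vanish for $j=1$. Minkowski's inequality and (A3) give
$$\big(\mathbb E_s\|r_s\|_*^2\big)^{1/2}\le\alpha_kL\big(\|\bar z_s-w_k\|+\|z_s-\bar z_s\|\big)\le\alpha_kL\big(\|z_s-w_k\|+2\|\bar z_s-w_k\|\big).$$
By the triangle inequality and Lemma 2.3(i),
$$\sum_{s\in I_k}\|\bar z_s-w_k\|^2\le4\sum_{s\in I_k}\|z_s-w_k\|^2.$$
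The triangle inequality in $\ell_2(I_k)$ now yields
$$\sum_{s\in I_k}\mathbb E_s\|r_s\|_*^2\le25\alpha_k^2L^2\sum_{s\in I_k}\|z_s-w_k\|^2=200\,\alpha_k^2L^2m_kN_k.\qquad∎$$

The large factors $1/\tau_k$ and $j-1$ in line 4 have cancelled. The next lemma shows that the conditional means telescope to the value of $F$ at the snapshot itself.

**Lemma 3.2.** For $s\in I_k$, put $G_s=\alpha_kh_k+\mathbb E_sr_s$. Under (A2) and (A3), for all $k\ge1$ and $u\in\mathcal X$,
$$\sum_{s=1}^{S_k}\langle G_s,z_s-u\rangle\ge A_k\langle F(x_k),x_k-u\rangle.$$

*Proof.* Fix a cycle $I_k$. For $s=S_k+j\in I_k$, let
$$t_s=\frac{F(y_s)-(1-\tau_k)F(x_k)}{\tau_k}.$$
Unbiasedness gives
$$G_s=\alpha_k\big(jt_s-(j-1)t_{s-1}\big), \tag{3.2}$$
where the last term is absent for $j=1$. For $j\ge2$, (3.1) and (A2) give
$$\langle t_s-t_{s-1},\bar z_s-\bar z_{s-1}\rangle=\tau_k^{-2}\langle F(y_s)-F(y_{s-1}),y_s-y_{s-1}\rangle\ge0.$$
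Lemma 2.4 with $(A,a)=(j-1,1)$ therefore yields
$$\langle G_s,z_s-u\rangle\ge\alpha_k\big(j\langle t_s,\bar z_s-u\rangle-(j-1)\langle t_{s-1},\bar z_{s-1}-u\rangle\big).$$
Sum over the cycle. Since $\alpha_km_k/\tau_k=A_{k+1}$ and $(1-\tau_k)A_{k+1}=A_k$, we obtain
$$\sum_{s\in I_k}\langle G_s,z_s-u\rangle\ge\big\langle A_{k+1}F(x_{k+1})-A_kF(x_k),\,\bar z_{S_{k+1}}-u\big\rangle.$$
Apply Lemma 2.4 again, now with $(A,a)=(A_k,\alpha_km_k)$. By (3.1) and (A2), the right side is at least
$$A_{k+1}\langle F(x_{k+1}),x_{k+1}-u\rangle-A_k\langle F(x_k),x_k-u\rangle.$$
Summing over the cycles and using $A_0=0$ completes the proof. ∎

We now bound the same sum from above. The supremum over $u$ is handled by the device of [16], in conjugate form.

**Lemma 3.3.** Assume (A3) and $\alpha_k\le1/(25L\sqrt{m_k})$ for all $k$. There is a supermartingale $(W_k)$ with $W_0=0$ such that, for all $k\ge1$ and $u\in\operatorname{dom}g$,
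$$\sum_{i<k}\sum_{s\in I_i}\big[\langle G_s,z_s-u\rangle+\alpha_i(g(z_s)-g(u))\big]+\sum_{i<k}N_i\le2D(u,x_0)+W_k.$$

*Proof.* Fix a cycle $I_i$ and put $\beta_j=(m_i+j)/(2m_i)$. For $s=S_i+j$, Lemma 2.1, inequality (2.1) and $\beta_{j-1}\ge\frac12$ give
$$\begin{aligned}&\langle\alpha_ih_i+r_{s-1},z_s-u\rangle+\alpha_i(g(z_s)-g(u))\\&\quad\le\beta_{j-1}D(u,z_{s-1})-\beta_jD(u,z_s)+\frac{D(u,w_i)}{2m_i}-\frac{\|z_s-z_{s-1}\|^2}4-\frac{\|z_s-w_i\|^2}{4m_i}.\end{aligned}$$
We have $\beta_0=\frac12$, $\beta_{m_i}=1$ and $z_{S_i}=w_i$. Thus the three Bregman terms sum over $I_i$ to $D(u,w_i)-D(u,w_{i+1})$, and the last term sums to $-2N_i$.

Write $S=S_k$. Since $r_0=0$, Young's inequality gives
$$\begin{aligned}\sum_{s\le S}\langle r_s-r_{s-1},z_s-u\rangle&=\sum_{s<S}\langle r_s,z_s-z_{s+1}\rangle+\langle r_S,z_S-u\rangle\\&\le\sum_{s\le S}\|r_s\|_*^2+\frac14\sum_{s<S}\|z_{s+1}-z_s\|^2+D(u,w_k).\end{aligned}$$
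Adding these inequalities, we get
$$\sum_{i<k}\sum_{s\in I_i}\big[\langle\alpha_ih_i+r_s,z_s-u\rangle+\alpha_i(g(z_s)-g(u))\big]\le D(u,x_0)+\sum_{s\le S}\|r_s\|_*^2-2\sum_{i<k}N_i. \tag{3.3}$$

Let $\zeta_s=r_s-\mathbb E_sr_s$ and $\theta_s=\zeta_1+\dots+\zeta_s$. By Lemma 2.2,
$$\langle\theta_S,u\rangle\le D(u,x_0)+\psi(\theta_S)\le D(u,x_0)+\sum_{s\le S}\Big(\langle\zeta_s,\nabla\psi(\theta_{s-1})\rangle+\tfrac12\|\zeta_s\|_*^2\Big).$$
Since $G_s=\alpha_ih_i+r_s-\zeta_s$, this and (3.3) prove the asserted inequality with
$$W_k=\sum_{s\le S_k}\Big(\langle\zeta_s,\nabla\psi(\theta_{s-1})-z_s\rangle+\|r_s\|_*^2+\tfrac12\|\zeta_s\|_*^2\Big)-\sum_{i<k}N_i.$$

The inner products have conditional mean zero, and $\mathbb E_s\|\zeta_s\|_*^2\le4\mathbb E_s\|r_s\|_*^2$ in any norm. The tower property and Lemma 3.1 give
$$\mathbb E_{S_k+1}[W_{k+1}-W_k]\le(600\,\alpha_k^2L^2m_k-1)\,\mathbb E_{S_k+1}N_k\le0.\qquad∎$$

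We can now state the main result.

**Theorem 3.1.** Let (A2) and (A3) hold, and let $\alpha_k\le1/(25L\sqrt{m_k})$ for all $k$.

(i) For every $k\ge1$ and every nonempty $C\subset\operatorname{dom}g$ with $\Theta_C<\infty$,
$$\mathbb E\big[\operatorname{SGap}_C(x_k)\big]\le\frac{2\Theta_C}{A_k}.$$

(ii) Suppose that (A1) also holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all such $k$ and $C$,
$$\operatorname{SGap}_C(x_k)\le\frac2{A_k}\Big(\Theta_C+\frac{D(x^*,x_0)}\delta\Big).$$

*Proof.* By (3.1) and convexity, $A_kg(x_k)\le\sum_{i<k}\sum_{s\in I_i}\alpha_ig(z_s)$. Lemmas 3.2 and 3.3 then give, for all $u\in\operatorname{dom}g$,
$$A_k\big[\langle F(x_k),x_k-u\rangle+g(x_k)-g(u)\big]+\sum_{i<k}N_i\le2D(u,x_0)+W_k. \tag{3.4}$$
The variable $W_k$ does not depend on $u$, and $\mathbb EW_k\le0$. Taking the supremum over $C$ and then the expectation proves (i).

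For $u=x^*$, the left side of (3.4) is nonnegative by (A2) and (1.1). Hence $U_k=W_k+2D(x^*,x_0)$ is a nonnegative supermartingale. By Lemma 2.3(ii), $\sup_kW_k\le2D(x^*,x_0)/\delta$ with probability at least $1-\delta$. Inserting this into (3.4) proves (ii). ∎

**Corollary 3.1.** Assume (A2) and (A3), and take $m_k=M$ and $\alpha_k=1/(25L\sqrt M)$. After $S=kM$ iterations,
$$\mathbb E\big[\operatorname{Gap}_C(x_k)\big]\le\mathbb E\big[\operatorname{SGap}_C(x_k)\big]\le\frac{50\sqrt M\,L\,\Theta_C}S.$$
An expected strong gap of $\varepsilon$ is reached with at most
$$6M+\frac{300\sqrt M\,L\,\Theta_C}\varepsilon$$
evaluations. Under (A1), we also have $\operatorname{SGap}_C(x_k)\le\mathcal O(1/k)$ almost surely.

*Proof.* Here $A_k=k\sqrt M/(25L)$, and a cycle costs at most $2M+4m_k=6M$. Apply Theorem 3.1(i). The last claim follows from Theorem 3.1(ii) by letting $\delta\to0$. ∎

**Remark 3.1.** The refreshes may instead be triggered by coin flips with probability $1/M$, tossed in advance. The $m_k$ are then independent geometric variables with mean $M$, and
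$$\mathbb E\,m_k^{-1/2}\le\frac1M\sum_{j\le M}j^{-1/2}+M^{-1/2}\le\frac3{\sqrt M}.$$
With $\alpha_k=1/(25L\sqrt{m_k})$, convexity gives $1/A_k\le25Lk^{-2}\sum_{i<k}m_i^{-1/2}$. Conditioning on the schedule, we obtain $\mathbb E[\operatorname{SGap}_C(x_k)]\le150L\Theta_C/(k\sqrt M)$ at an expected cost of at most $6Mk$.

Since the strong gap can be evaluated, the output can be certified without knowing $L$.

**Corollary 3.2.** Assume (A2) and (A3), and let $C=\operatorname{dom}g$ with $0<\Theta_C<\infty$. For $i=0,1,\dots$, run $2^i$ cycles from $x_0$ with $m_k=M$ and $\alpha_k=8\Theta_C/(2^iM\varepsilon)$. Stop when the output has $\operatorname{SGap}_C\le\varepsilon$. The expected number of evaluations is $\mathcal O(M+\sqrt ML\Theta_C/\varepsilon)$.

*Proof.* Run $i$ costs $\mathcal O(2^iM)$ and ends with $A_k=8\Theta_C/\varepsilon$. Let $i_0$ be the least $i\ge0$ with $2^i\ge200L\Theta_C/(\sqrt M\varepsilon)$. For $i\ge i_0$, Theorem 3.1 bounds the expected strong gap by $\varepsilon/4$. This gap is nonnegative, so each such run fails with probability at most $1/4$. The expected cost is $\mathcal O\big(2^{i_0}M\sum_{l\ge0}2^l4^{-l}\big)$. ∎

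Next we turn to the residual, for the inclusion
$$0\in F(x)+B(x). \tag{3.5}$$
The choice $B=\partial(g+\mathrm I_K)$, with $\mathrm I_K$ the indicator function, recovers (1.1). The nonsmooth part is now carried by $B$, so from here on Algorithm 1 is run with $K=\mathcal X$ and $g=0$.

**Assumption (A4).** The operator $B$ is maximally monotone, and (3.5) has a solution $x^*$. Assumptions (A2) and (A3) hold on all of $\mathcal X$. The function $f$ is differentiable on $\mathcal X$, and $D(u,x_0)\le\frac\Omega2\|u-x_0\|^2$ for all $u$.

This growth condition is imposed only at $x_0$, so $\nabla f$ need not be Lipschitz. Put $R=\|x_0-x^*\|$.

The *inclusion form* of Algorithm 1 sets $b_0=0$ and replaces $h_k$ in line 2 by
$$h_k+\frac{jb_s-(j-1)b_{s-1}-(1-\tau_k)b_{S_k}}{\tau_k},\qquad\text{where } b_s\in B(y_s). \tag{3.6}$$
By line 3, $y_s$ equals $(\tau_k/j)z_s$ plus a known vector. So line 2 asks for a zero of the sum of a maximally monotone operator and a positive multiple of $\nabla f$. This sum is maximally and strongly monotone, and hence $z_s$, $y_s$ and $b_s$ exist and are unique. For a general $f$, we assume that this generalized resolvent step can be computed.

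In the Euclidean setup the step is one ordinary resolvent:
$$y_s=(I+\eta B)^{-1}(\tilde y_s),\qquad b_s=\frac{\tilde y_s-y_s}\eta,\qquad\eta=\frac{2m_k\alpha_k}{m_k+j},$$
where $\tilde y_s$ is the result of lines 2 and 3 with $b_s$ set to zero in (3.6).

**Theorem 3.2.** Let (A4) hold, and let $\alpha_k\le1/(25L\sqrt{m_k})$ for all $k$. For $k\ge1$, the vector $v_k=F(x_k)+b_{S_k}$ belongs to $(F+B)(x_k)$ and satisfies
$$\big(\mathbb E\|v_k\|_*^2\big)^{1/2}\le\frac{4\Omega R}{A_k}.$$
With the parameters of Corollary 3.1, a root-mean-square residual of $\varepsilon$ costs at most $6M+600\sqrt M\,\Omega LR/\varepsilon$ evaluations, and $\|v_k\|_*=\mathcal O(1/k)$ almost surely.

*Proof.* Define $G_s$ with the vector (3.6) in place of $h_k$. The proofs of Lemmas 3.1 and 3.3 use no property of $h_k$, and $z_s$ is still determined before the samples of iteration $s$ are drawn. Both lemmas therefore remain valid.

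Equation (3.2) now holds with
$$t_s=\frac{F(y_s)+b_s-(1-\tau_k)v_k}{\tau_k}.$$
The vector $v_0$ plays no role, because $\tau_0=1$ and $A_0=0$. Since $F+B$ is monotone, the proof of Lemma 3.2 applies with $F(y_s)+b_s$ and $v_k$ in place of $F(y_s)$ and $F(x_k)$. Thus
$$A_k\langle v_k,x_k-u\rangle+\sum_{i<k}N_i\le2D(u,x_0)+W_k\qquad\forall u\in\mathcal X. \tag{3.7}$$
So far the existence of $x^*$ has not been used.

By monotonicity, $\langle v_k,x_k-x^*\rangle\ge0$, so
$$\langle v_k,x_k-u\rangle\ge\langle v_k,x_0-u\rangle-R\|v_k\|_*.$$
Insert this and $2D(u,x_0)\le\Omega\|u-x_0\|^2$ into (3.7), and maximize over $u$. This gives
$$\frac{A_k^2\|v_k\|_*^2}{4\Omega}-RA_k\|v_k\|_*\le W_k. \tag{3.8}$$
Taking expectations and using $\mathbb E\|v_k\|_*\le(\mathbb E\|v_k\|_*^2)^{1/2}$ proves the bound. The cost is counted as in Corollary 3.1.

Finally, (3.7) with $u=x^*$ shows that $W_k+2D(x^*,x_0)\ge0$. Lemma 2.3(ii) gives $\sup_kW_k<\infty$ almost surely, and then (3.8) shows that $A_k\|v_k\|_*$ is almost surely bounded. ∎

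**Remark 3.2.** In the Euclidean setup, $\Omega=1$ and the assumptions of Theorem 3.2 are those of [22], without a supplied bound on $R$. For $0<\varepsilon\le LR/2$, randomized linear-span algorithms need at least $\frac1{64}(M+\sqrt MLR/\varepsilon)$ expected evaluations to reach an expected residual of $\varepsilon$ [22, Theorem 2]. So Theorem 3.2 is optimal in that model up to an absolute constant.

Finally, we remove the knowledge of $L$ on unbounded Euclidean domains. We use the relative error test of Solodov and Svaiter [19] and a step-size random walk in the spirit of [7]. Unlike Algorithm 1, this variant may discard a cycle.

**Algorithm 2**

**Initialization:** $x=w=x_0$, $v=0$, $A=0$, and $a=a_0$ for an arbitrary $a_0>0$.

**Repeat**

1. Put $\tau=a/(A+a)$ and $T(z)=\big[(F+B)((1-\tau)x+\tau z)-(1-\tau)v\big]/\tau$.
2. Run one cycle of the inclusion form of Algorithm 1 on $T$, started at $w$, with $m_0=M$ and $\alpha_0=4a/M$. Let $\bar z$ be its snapshot and $t\in T(\bar z)$ the corresponding vector from Theorem 3.2.
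3. If $2\langle t,\bar z-w\rangle+a\|t\|^2\le0$, *accept* and set
$$x\leftarrow(1-\tau)x+\tau\bar z,\quad v\leftarrow(1-\tau)v+\tau t,\quad w\leftarrow w-at,\quad A\leftarrow A+a,\quad a\leftarrow2a.$$
Otherwise *reject* and set $a\leftarrow2^{-1/100}a$.

**Theorem 3.3.** Let (A4) hold in the Euclidean setup. After every acceptance,
$$v\in(F+B)(x),\qquad\|v\|\le 2R/A.$$
For every $\varepsilon>0$, the expected number of evaluations and resolvents until an accepted pair has $\|v\|\le\varepsilon$ is
$$\mathcal O\Big(M+M\Big|\log\frac{a_0L}{\sqrt M}\Big|+\frac{\sqrt M\,LR}\varepsilon\Big).$$

*Proof.* *Step 1: the residual bound.* Mark the values after an acceptance by $+$. The definition of $T$ gives $v^+\in(F+B)(x^+)$ and $at=A^+v^+-Av$. By Lemma 2.4 and the test,
$$A^+\langle v^+,x^+-u\rangle-A\langle v,x-u\rangle\le a\langle t,\bar z-u\rangle\le\tfrac12\|w-u\|^2-\tfrac12\|w^+-u\|^2.$$
Hence $A\langle v,x-u\rangle\le\frac12\|u-x_0\|^2$ for all $u$. Taking $u=x_0-Av$ and using $\langle v,x-x^*\rangle\ge0$ gives $\|v\|\le2R/A$.

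*Step 2: the acceptance probability.* We claim that a cycle with $a\le\sqrt M/(100L)$ is accepted with conditional probability $\pi\ge1/49$.

The operator $T$ is the sum of a maximally monotone operator and a monotone map satisfying (A3) with the same $L$. Moreover, $\alpha_0\le1/(25L\sqrt M)$. Put $d=\bar z-w$ and $\sigma=4at$. Apply (3.7) to this cycle, use $N_0\ge\|d\|^2/8$, and maximize over $u$. This shows that
$$Z=\langle\sigma,d\rangle+\tfrac14\|\sigma\|^2+\tfrac18\|d\|^2$$
has nonpositive conditional expectation.

Let $d^*=(I+4aT)^{-1}(w)-w$ and $\rho=\|d^*\|$. These are fixed before the cycle starts. Monotonicity of $T$ gives $\langle\sigma+d^*,d-d^*\rangle\ge0$, so
$$\langle\sigma,d\rangle\ge\rho^2-\rho(\|\sigma\|+\|d\|). \tag{3.9}$$
Minimizing over $\|\sigma\|$ and $\|d\|$ shows that $Z\ge-2\rho^2$ always.

Put $\nu=(\|\sigma\|^2+\|d\|^2)^{1/2}$. By (3.9), $\nu^2/2+\sqrt2\rho\nu\ge\rho^2$. Thus $\nu\ge(2-\sqrt2)\rho$, and so $\nu^2\ge\rho^2/3$. Rejection means that $\langle\sigma,d\rangle+\|\sigma\|^2/8>0$, which forces $Z>\nu^2/8\ge\rho^2/24$. If $\pi<1/49$, the conditional expectation of $Z$ would strictly exceed $(1-\pi)\rho^2/24-2\pi\rho^2\ge0$. This contradiction proves the claim.

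*Step 3: the number of cycles.* Let $a_*$ be the largest number of the form $a_02^{i/100}$, $i\in\mathbb Z$, that does not exceed $\sqrt M/(100L)$. Let $A'\le A$ be the sum of $\min\{a,a_*\}$ over the accepted cycles, and put
$$\lambda=\log_2(a/a_*),\qquad\Phi=4A'/a_*-|\lambda|.$$

An acceptance increases $\Phi$ by at least $1$. Indeed, if $\lambda\le-1$, then $|\lambda|$ decreases by $1$. If $\lambda>-1$, the first term increases by at least $2$ and $|\lambda|$ increases by at most $1$. A rejection changes $\Phi$ by $+1/100$ if $\lambda>0$ and by $-1/100$ if $\lambda\le0$. By Step 2, the conditional expected increase of $\Phi$ is therefore always at least $1/100$.

Let $\mathcal N$ be the number of cycles up to the first acceptance after which $A'\ge2R/\varepsilon$. At that time $\|v\|\le\varepsilon$ by Step 1. Up to and including that time, $\Phi\le8R/(\varepsilon a_*)+4$. Optional stopping at $\min\{\mathcal N,l\}$, followed by $l\to\infty$, gives
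$$\mathbb E\,\mathcal N\le100\Big(\frac{8R}{\varepsilon a_*}+4+\Big|\log_2\frac{a_0}{a_*}\Big|\Big).$$
Each cycle costs $\mathcal O(M)$, which completes the proof. ∎

## 4 Examples

We specialize the bounds to two non-Euclidean setups. No numerical experiments are reported.

**Example 4.1.** Consider $\min_{x\in\Delta^n}\max_{y\in\Delta^n}\frac1M\sum_i\varphi_i(x,y)$, where $\Delta^n$ is the probability simplex and the average is convex-concave. Take $F_i=(\nabla_x\varphi_i,-\nabla_y\varphi_i)$, the norm $(\|x\|_1^2+\|y\|_1^2)^{1/2}$, the negative entropy and the uniform starting point. Then $\Theta_K=2\log n$. With the parameters of Corollary 3.1, line 2 is the coordinatewise update
$$z_s\propto z_{s-1}^{\,1-\frac1{M+j}}\;w_k^{\,\frac1{M+j}}\;\exp\Big(-\frac{2M}{M+j}(\alpha_kh_k+r_{s-1})\Big),$$
normalized on each simplex. Under (A3), an expected strong gap of $\varepsilon$ costs at most $6M+600\sqrt ML\log(n)/\varepsilon$ evaluations. For bilinear payoffs the two gaps coincide, so the gain concerns payoffs that are not bilinear. The $\mathcal O(1/\varepsilon^2)$ residual bounds of [21] do not cover this setup, because they require $\nabla f$ to be Lipschitz.

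**Example 4.2.** Consider a solvable monotone equation $F(x)=0$ on $(\mathbb R^n,\|\cdot\|_p)$ with $1<p\le2$, under (A3). The function $f(u)=\|u-x_0\|_p^2/(2(p-1))$ is $1$-strongly convex [3], and (A4) holds with $B=0$ and $\Omega=1/(p-1)$. Theorem 3.2 gives $\mathbb E\|F(x_k)\|_{p/(p-1)}^2\le\varepsilon^2$ after
$$\mathcal O\Big(M+\frac{\sqrt M\,L\,\|x_0-x^*\|_p}{(p-1)\,\varepsilon}\Big)$$
evaluations, independently of $n$.

## 5 Conclusions

We have strengthened the complexity theorem for single-loop variance reduction in Bregman setups in three ways.

(i) The complexity $\mathcal O(M+\sqrt M/\varepsilon)$ holds for the strong gap, under the assumptions previously used for the weak gap. The bound is valid at every snapshot, and the rate holds almost surely.

(ii) The same recursion attains this complexity for the residual of a monotone inclusion, in Euclidean and non-Euclidean norms, without knowledge of $R$ or $\varepsilon$.

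(iii) If runs or cycles may be discarded, the Lipschitz constant is not needed either, on domains of finite Bregman radius or in Euclidean space.

We have not obtained (iii) on unbounded non-Euclidean domains. We also do not know whether the bounds hold at every iterate between refreshes.

## References

1. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
2. Z. Alizadeh, E. Yazdandoost Hamedani, A. Jalilzadeh. Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735.
3. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 1994.
4. X. Cai, A. Alacaoglu, J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. ICLR, 2024.
5. Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. 2025.
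6. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
7. C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. 169, 2018.
8. G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. 3, 1993.
9. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
10. J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT, 2020.
11. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. J. Mach. Learn. Res. 25, 2024.
12. J. Hofbauer, W. Sandholm. Stable games and their dynamics. J. Econom. Theory 144, 2009.
13. Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
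14. S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
15. Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30, 2020.
16. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 2009.
17. A. Pichugin, M. Pechin, A. Beznosikov, V. Novitskii, A. Gasnikov. Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728.
18. S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn. 4, 2012.
19. M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 1999.
20. Q. Tran-Dinh. Variance-reduced fast Krasnoselkii-Mann methods for finite-sum root-finding problems. arXiv:2406.02413.
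21. Z. Wang, Z. Zhang. Single-loop variance reduction methods in Bregman setups for finite-sum structured variational inequalities. arXiv:2511.16007.
22. Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
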